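\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\re{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbf{E}}
\def\one{\mathbf{1}}
\def\a{\alpha}
\def\ep{\epsilon}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\Var}{Var}

\title{Distributed Subgradient Methods and the Cancellation\\ of Rounding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a distributed subgradient method in which $n$ agents store their estimates on a grid of spacing $1/Q$ and round deterministically after every step. With stepsize $\a$, rounding can stop this method, on any network, where the average objective still has slope close to $1/(2\a Q)$. We ask what fraction of this error remains on a typical problem, where the agents round different numbers and their errors may cancel. We answer the question for smooth objectives, topologies of any period $B$, and fine grids. In one dimension, the mean fraction is the looping rate of loop-erased random walk on the network, up to $O(1/\sqrt{nB}+1/n)$. In every fixed dimension we prove an upper bound of the same order, with the sharp constant for large static symmetric networks. On a static tree, at least half of the error remains. On every connected graph, cycling through $n$ generic weight matrices leaves only a fraction $O(1/n)$.
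\end{abstract}

\section{Introduction}

Agents that solve an optimization problem over a network often keep their estimates in fixed-point form. Each of them then makes a rounding error at every step. Averaging dissipates the part of these errors that separates the agents, but their mean acts as a spurious term in the gradient. The accuracy of the method depends on how large this mean is over long periods.

Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis \cite{noot} introduced a quantized form of the subgradient method of \cite{no} for the problem
\begin{equation}\label{problem}
\hbox{minimize}\quad F(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\hbox{over } x\in\re^m,
\end{equation}
where agent $i$ holds the convex function $f_i$. Each agent averages over a time-varying network, takes a subgradient step with stepsize $\a$, and rounds to a multiple of $1/Q$. In the worst case the network gives no protection against rounding. Identical agents that start together act as one agent, and rounding to the nearest level stops them once $\|\nabla F\|_\infty<1/(2\a Q)$.\footnote{The bound in Theorem 2 of \cite{noot} has no term of order $1/(\a Q)$ and is not valid as stated, because the proof of Lemma 3 there omits the mean rounding error. For $f_i(x)=L|x-D|$ with $D>0$ and $\a LQ<1/2$, agents starting at $0$ never move, although the limit of that bound does not depend on $D$. We use only the mixing estimate of \cite{noot}, which is unaffected.} The theory of subgradient methods with bounded noise \cite{nb} gives guarantees of this order.

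Agents are seldom identical, however, and their gradients do not vanish individually at the optimum. In this paper we ask: \emph{on a typical problem, do their rounding errors cancel, and what property of the network decides this?} If the errors were independent across agents, a fraction of order $1/\sqrt n$ would remain. We show that the fraction is instead the \emph{looping rate} $\rho$, the number of loops erased per step by the loop-erased random walk that follows the averaging weights, up to an error that is small uniformly over networks. It is at least $1/2$ on a static tree and tends to $9/20$ on square tori with equal weights. For a topology of period $B$ it is at most $1/B$. Time variation, which only worsens the bounds of \cite{noot}, thus suppresses the rounding error. The method itself is unchanged, and the only random quantity in our statements is the constant stepsize.

Earlier analyses of deterministic rounding usually treat the errors as adversarial or model them as independent noise (see \cite{frasca} for both approaches). Other work changes the method, using fresh randomness at each step \cite{aysal,doan} or real-valued local states \cite{reis,kolo}. We know of no earlier guarantee below the worst-case level for the method of \cite{noot}.

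Our proofs draw on the theory of sandpiles. With constant gradients, the iteration is a form of parallel chip-firing \cite{levine11,klt} and of the charge density wave automaton \cite{nm,km}, whose critical behavior has been linked to loop-erased walk \cite{wf}. At zero speed, our decomposition by spanning trees is a version of the burning bijection \cite{md} with continuous heights \cite{gab}. For symmetric weights, the identity $\E\Theta_0=-\rho/2$ in Theorem \ref{threshold} is the continuous counterpart of Levine's threshold theorem \cite{levine15} combined with the formula for the sandpile density \cite{lp,kw}. The optimization problem requires more: a fluctuation bound that holds at every speed and on every directed network, with a universal constant. This bound is our main technical step.

Section \ref{method} describes the method and analyzes it under constant gradients. Section \ref{effects} determines the error for problem (\ref{problem}), first in one dimension and then in general. Section \ref{conclusions} discusses the scope of the results.

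\smallskip
\noindent{\bf Notation and Basic Notions.}
A prime denotes transposition, $\one$ is the all-ones vector, and $\bar b$ is the mean of the entries of $b$. The \emph{spread} of a vector is its largest entry minus its smallest. We write $\rd(t)=\lfloor t+1/2\rfloor$. Rounding and inequalities apply to vectors componentwise. We let $H=\{g\in\re^n:\one'g=0\}$.

\section{Quantized Subgradient Method}\label{method}

The estimates $x_i(k)$ lie in $Q^{-1}\Z^m$ and evolve by
\begin{equation}\label{iter}
x_i(k+1)=\frac1Q\rd\Big(Q\sum_{j=1}^n a_{ij}(k)x_j(k)-s\nabla f_i(x_i(k))\Big),\qquad s=\a Q .
\end{equation}
Rounding down, which is used in the analysis of \cite{noot}, is discussed after Corollary \ref{switch}.

\begin{assumption}\label{net}
We have $n\ge2$. The matrices $A(k)=[a_{ij}(k)]$ are doubly stochastic, have positive diagonals, and satisfy $A(k+B)=A(k)$. The union of their graphs over a period is strongly connected.
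\end{assumption}

The case $B=1$ is a static network. By Corollary 1 of \cite{noot}, there are constants $c$ and $\theta<1$ such that
\begin{equation}\label{mix}
\big|[A(k)\cdots A(l)]_{ij}-1/n\big|\le c\,\theta^{k-l}\qquad\hbox{for } k\ge l.
\end{equation}

\begin{assumption}\label{smooth}
Each $f_i$ is convex and twice continuously differentiable, with $\|\nabla f_i\|\le L$ and $\|\nabla^2f_i\|\le\beta$. The function $F$ has a minimizer $x^*$, and the least eigenvalue $\mu$ of $\nabla^2F(x^*)$ is positive.
\end{assumption}

To say which problems are typical, let $g^\ell=(\partial_\ell f_i(x^*))_i\in H$ for $1\le\ell\le m$. By Eq.\ (\ref{mix}), the recursion
\begin{equation}\label{omega}
\omega^\ell(k+1)=A(k)\omega^\ell(k)-g^\ell
\end{equation}
has a unique $B$-periodic solution in $H$. It describes, in units of $\a$, the disagreement that the local gradients sustain at the optimum.

\begin{assumption}\label{generic}
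The numbers $\omega_i^\ell(k)$, for $1\le i<n$, $0\le k<B$, and $1\le\ell\le m$, are linearly independent over the rationals.
\end{assumption}

\begin{lemma}\label{ae}
If $B=1$, Assumption \ref{generic} holds for almost every $g=(g^1,\dots,g^m)\in H^m$. For any $B$, if $A(k)=(1-\tau_k)I+\tau_kA_k$ with each $A_k$ irreducible and doubly stochastic, it holds for almost every $(\tau,g)\in(0,1)^B\times H^m$.
\end{lemma}

\begin{proof}
There are countably many possible rational relations, and each is real-analytic in the parameters. It suffices to show that none holds identically. Setting all but one $g^\ell$ to zero and projecting the coefficients on $H$, we are left with $\sum_kc(k)'\omega(k)=0$, where the $c(k)\in H$ are not all zero. If $B=1$, the map $g\mapsto\omega(0)$ is a bijection of $H$, and we are done.

In general, let $\eta(k)\in H$ be the periodic solution of $\eta(k)=A(k)'\eta(k+1)+c(k)$. Differentiating Eq.\ (\ref{omega}) and summing by parts gives
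\[
\frac{\partial}{\partial\tau_k}\sum_lc(l)'\omega(l)=-\eta(k+1)'(I-A_k)\omega(k).
\]
Iterating Eq.\ (\ref{omega}) over a period gives $(I-A(k+B-1)\cdots A(k))\omega(k)=-(BI+O(\|\tau\|))g$. Hence $g\mapsto\omega(k)$ is a bijection of $H$ for small $\tau$, and so is $I-A_k$. A relation holding identically would force $\eta=0$, and therefore $c=0$.
\end{proof}

\subsection{Preliminary Results}

We unroll one period into a directed network with $N=nB$ vertices $(i,k)$, where $k$ is taken modulo $B$. For $\psi\in\re^N$, let $\psi(k)\in\re^n$ be its $k$th layer. Define $W=[w_{ij}]$ and $\Delta$ by
\[
(W\psi)(k+1)=A(k)\psi(k),\qquad \Delta=I-W.
\]
The matrix $W$ is doubly stochastic and irreducible. The pseudoinverse $\Delta^\dagger$ satisfies $\Delta\Delta^\dagger b=b-\bar b\one$ and $\Delta^\dagger\one=0$. The first lemma shows that under a fixed input $b$ the agents drift at a common speed. It uses two familiar ideas: eigenvectors of monotone homogeneous maps \cite{gg} and the no-passing rule \cite{mid}.

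\begin{lemma}\label{wave}
To each $b\in\re^N$ we can assign a speed $S(b)\in\re$ and a profile $\psi^b\in\re^N$ with the following properties.
\begin{itemize}
\item[(a)] $S$ is nondecreasing, $|S(b)-\bar b|\le1/2$, and $S(b+\Delta z)=S(b)$ for $z\in\Z^N$. The norm of $\psi^b-\Delta^\dagger b$ is bounded by a constant depending only on $W$.
\item[(b)] If $z(k)\in\Z^n$ and $z(k)\le\psi^b(k)+t\one$, then
\[\rd\big(A(k)z(k)+b(k+1)\big)\le\psi^b(k+1)+(t+S(b))\one.\]
The same holds with both inequalities reversed.
\item[(c)] $S(b)\ge v$ if and only if some $\psi\in\re^N$ satisfies $\sum_jw_{ij}\lceil\psi_i+v-\psi_j\rceil-\frac12\le b_i$ at every vertex $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Each component of $t\mapsto\rd(W\lfloor\psi+t\one\rfloor+b)$ is integer-valued, nondecreasing, and right-continuous, and increases by $1$ when $t$ does. Hence there is a unique vector $M_b(\psi)$ with
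\begin{equation}\label{lift}
\rd(W\lfloor\psi+t\one\rfloor+b)=\lfloor M_b(\psi)+t\one\rfloor\qquad\hbox{for all } t.
\end{equation}
The map $M_b$ is nondecreasing in $\psi$ and $b$ and commutes with adding multiples of $\one$ to $\psi$. It is therefore nonexpansive in the maximum norm. Integrating Eq.\ (\ref{lift}) over $t\in[0,1]$ shows that $e(\psi)=M_b(\psi)-W\psi-b$ has $\|e(\psi)\|_\infty\le1/2$.

By Brouwer's theorem, $\psi\mapsto\Delta^\dagger(b+e(\psi))$ has a fixed point $\psi^b$. Then $M_b(\psi^b)=\psi^b+S(b)\one$, where $S(b)$ is the mean of $b+e(\psi^b)$. By nonexpansiveness, $M_b^k(\psi)/k\to S(b)\one$ for every $\psi$. Together with $M_{b+\Delta z}(\psi+z)=M_b(\psi)+z$, this proves (a). Part (b) follows from monotonicity, since $M_b(z)=\rd(Wz+b)$ for integer $z$, and layer $k+1$ of $M_b(\psi)$ depends only on layer $k$ of $\psi$. Finally, $S(b)\ge v$ exactly when $M_b(\psi)\ge\psi+v\one$ for some $\psi$. Taking $t=-\psi_i-v$ in component $i$ of Eq.\ (\ref{lift}) turns this into (c).
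\end{proof}

For the rest of this section, $i$ and $j$ denote vertices of $W$, and $(i,j)$ is an edge if $w_{ij}>0$. The weight $w(\cdot)$ of an edge set is the product of its edge weights. A \emph{tree} with root $q$ gives each $i\ne q$ an edge $(i,\phi(i))$ so that all paths lead to $q$. If every vertex of a network has equal in-weight and out-weight, the total weight of its trees does not depend on the root, by the Markov chain tree theorem. Let $\kappa=\kappa(W)$ denote this total.

For a directed cycle $C$, possibly a self-edge, consider the edge sets that have one edge leaving each vertex and have $C$ as their only cycle. Let $\kappa\lambda_C$ be their total weight. Such a set whose cycle contains $i$ is a tree rooted at $i$ together with any edge leaving $i$. Summing over $i$ gives the first relation below, and the second defines the \emph{looping rate}:
\begin{equation}\label{rho}
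\sum_C|C|\lambda_C=N,\qquad \rho=\frac1N\sum_C\lambda_C .
\end{equation}
This is the long-run number of loops erased per step by loop-erased walk with transition matrix $W$ \cite[Section 4]{kw}, a holding step counting as a loop. Every cycle length is a multiple of $B$, so $\rho\le1/B$.

Fix a root $q$ and draw a tree $\phi$ with probability $w(\phi)/\kappa$. Let $D_i$ consist of $i$ and all vertices whose path to $q$ contains $i$. An edge $(i,j)$ with $j\in D_i$ closes a directed cycle $C_{ij}$, and we call $i$ its \emph{top}. Let $I_C$ be the sum of $w_{ij}$ over such edges with $C_{ij}=C$.

\begin{lemma}\label{cycles}
We have $\E I_C=\lambda_C$. If $W$ is symmetric and $C_1,C_2$ share no vertex, then $\E I_{C_1}I_{C_2}\le\lambda_{C_1}\lambda_{C_2}$.
\end{lemma}

\begin{proof}
Let $W/C$ be the network with $C$ contracted to one vertex and parallel edges kept. Contraction is a bijection from pairs $(\phi,(i,j))$ with $C_{ij}=C$ to trees of $W/C$ rooted at the image of $q$. Indeed, the top $i$ is $q$ if $q\in C$, and otherwise it is the tail of the tree edge that leaves $C$. Thus $\kappa\,\E I_C=w(C)\kappa(W/C)$. In-weights still equal out-weights in $W/C$, so we may move the root to the contracted vertex. This gives $w(C)\kappa(W/C)=\kappa\lambda_C$.

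Likewise, $\kappa\,\E I_{C_1}I_{C_2}=w(C_1)w(C_2)\kappa(W/C_1/C_2)$. In an undirected weighted graph, the probability that the random spanning tree contains two disjoint edge sets is at most the product of the separate probabilities \cite[Chapter 4]{lyons}. Applied to spanning paths of $C_1$ and $C_2$, this reads $\kappa\cdot\kappa(W/C_1/C_2)\le\kappa(W/C_1)\kappa(W/C_2)$, which is the second claim.
\end{proof}

\subsection{Speed Thresholds}

Without rounding, the speed would be $\bar b$. By Lemma \ref{wave}(a), the discrepancy depends on $b$ modulo $\Delta\Z^N$. We now bound it when this residue is uniform.

\begin{theorem}\label{threshold}
Let $u$ be uniform on $[0,1)^N$. For each $v\in\re$ there is a random variable $\Theta_v$ such that
\[
\Pr\{S(b+\Delta u)\ge v\}=\Pr\{\Theta_v\le\bar b\}\qquad\hbox{for all } b\in\re^N.
\]
It satisfies $\E\Theta_0=-\rho/2$, $|\E\Theta_v-v|\le\rho/2$, and
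\[
\E|\Theta_v-v|\le\frac\rho2+\frac1{\sqrt{2N}}.
\]
If $W$ is symmetric, then also $\Var\Theta_v\le9/(2N)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the threshold.} We allow a separate speed $v_i$ at each vertex, and put
\[
t_{ij}=\psi_i+v_i-\psi_j,\qquad G_i(\psi)=\sum_jw_{ij}\lceil t_{ij}\rceil-\tfrac12.
\]
Let $b_\circ=(b_i)_{i\ne q}$, and let $\Delta_\circ$ be $\Delta$ without row and column $q$. Call $\psi$ feasible if $\psi_q=0$ and $G_i(\psi)\le b_i$ for $i\ne q$. Since $|G_i(\psi)-(\Delta\psi)_i-v_i|\le1/2$ and $\Delta_\circ^{-1}$ is nonnegative, the feasible set is nonempty and bounded above. It is closed, because the ceiling is lower semicontinuous, and it is stable under componentwise maxima. It therefore has a greatest element $\psi^*$, which minimizes $G_q$ over the set. Define
\[
\Gamma(b_\circ)=G_q(\psi^*)+\sum_{i\ne q}b_i.
\]
For integer $z$ we have $G(\psi+z)=G(\psi)+\Delta z$ and $\one'\Delta z=0$. Hence $\Gamma$ is periodic under the lattice $\Lambda=\Delta_\circ\Z^{N-1}$. When all $v_i=v$, Lemma \ref{wave}(c) says that $S(b)\ge v$ exactly when $\Gamma(b_\circ)\le N\bar b$. Adding $\Delta u$ to $b$ preserves $\bar b$ and makes $b_\circ$ uniform modulo $\Lambda$. The first assertion thus holds with $\Theta_v=\Gamma/N$, evaluated at a uniform residue.

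Suppose that each $v_i$ increases to $v$. Then $\psi^*$ decreases, and by lower semicontinuity its limit is the greatest feasible vector for the speed $v$. Each $t_{qj}$ increases to its limit, and the ceiling is left-continuous, so $\Gamma$ converges pointwise. We may therefore assume that $1,v_1,\dots,v_N$ are rationally independent and pass to the limit at the end. Eq.\ (\ref{split}) below shows that the convergence is bounded.

\emph{Step 2: one box for each tree.} Call an edge $(i,j)$ with $i\ne q$ \emph{tight} if $t_{ij}\in\Z$. At $\psi^*$, every vertex has a tight path to $q$. Otherwise we could slightly raise all vertices without one and remain feasible. So there is a tree $\phi$ of tight edges. Modulo $1$, the number $-\psi^*_i$ is the sum of $v_l$ over the vertices $l\ne q$ on the path from $i$ to $q$. By rational independence, $t_{ij}$ is an integer only on the edges of $\phi$. Slightly raising $\psi_i^*$ alone increases $G_i$ by $w_{i\phi(i)}$ and increases no other $G_j$. By maximality, $\psi=\psi^*$ satisfies
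\begin{equation}\label{box}
G_i(\psi)\le b_i<G_i(\psi)+w_{i\phi(i)}\qquad\hbox{for } i\ne q.
\end{equation}

Conversely, let $\psi$ have $\psi_q=0$ and a tight tree $\phi$, and satisfy Eq.\ (\ref{box}). If $\psi\ne\psi^*$, choose a maximizer $i$ of $\psi_i^*-\psi_i$ nearest to $q$ in $\phi$. Then $i\ne q$. In passing from $\psi$ to $\psi^*$, no $t_{ij}$ decreases and $t_{i\phi(i)}$ strictly increases. This gives $G_i(\psi^*)\ge G_i(\psi)+w_{i\phi(i)}>b_i$, a contradiction.

The boxes (\ref{box}) therefore partition $\re^{N-1}$, and those belonging to one tree are the $\Lambda$-translates of a single box, of volume $w(\phi)$. A uniform residue is obtained by drawing $\phi$ with probability $w(\phi)/\kappa$ and setting $b_i=G_i(\psi)+w_{i\phi(i)}U_i$, with independent uniform $U_i\in[0,1)$.

Let $\sigma(t)=\lceil t\rceil-t-1/2$ for $t\notin\Z$ and $\sigma(t)=0$ for $t\in\Z$. This function is odd, has period $1$, and satisfies $|\sigma|\le1/2$. Double stochasticity gives $\sum_{i,j}w_{ij}t_{ij}=\sum_iv_i$. Modulo $1$, we have $t_{ij}=\sum_{l\in C_{ij}}v_l$ if $j\in D_i$, and $t_{ij}=\psi_{\phi(i)}-\psi_j$ if $i\ne q$. Consequently,
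\begin{equation}\label{split}
\Gamma-\sum_iv_i=Y+Z,\qquad Y=\sum_C\sigma\Big(\sum_{l\in C}v_l\Big)I_C,\qquad Z=\sum_{i\ne q}\xi_i,
\end{equation}
where
\[
\xi_i=\sum_{j\notin D_i}w_{ij}\,\sigma(\psi_{\phi(i)}-\psi_j)+w_{i\phi(i)}\big(U_i-\tfrac12\big),\qquad|\xi_i|\le\tfrac12.
\]

\emph{Step 3: $\E Z=0$ and $\E Z^2\le N/2$.} Fix all parents except $\phi(i)$. This determines $D_i$, and it determines $\psi$ modulo $1$ outside $D_i$. The parent of $i$ is $p\notin D_i$ with probability proportional to $w_{ip}$. Since $\sum_{p,j\notin D_i}w_{ip}w_{ij}\sigma(\psi_p-\psi_j)=0$, we get $\E\xi_i=0$.

Next take distinct $i_1,i_2\ne q$ and fix all other parents. They form a forest $\mathcal F$ with components $K_0,K_1,K_2$, rooted at $q,i_1,i_2$. The variables $U_i$ contribute nothing to $\E\xi_{i_1}\xi_{i_2}$, and the contribution of $\mathcal F$ is
\[
\frac{w(\mathcal F)}{\kappa}\sum w_{i_1p_1}w_{i_1j_1}w_{i_2p_2}w_{i_2j_2}\,\sigma(\psi_{p_1}-\psi_{j_1})\,\sigma(\psi_{p_2}-\psi_{j_2}).
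\]
The sum is over parents $p_1,p_2$ that complete $\mathcal F$ to a tree, and over $j_1\notin D_{i_1}$ and $j_2\notin D_{i_2}$ in that tree. We divide the terms into three classes.
\begin{itemize}
\item[(i)] $p_1,j_1\in K_0$. For each such pair, $p_2$ and $j_2$ range freely over $K_0\cup K_1$, where $\psi$ modulo $1$ does not depend on $p_2$. These terms cancel on exchanging $p_2$ and $j_2$.
\item[(ii)] $p_2,j_2\in K_0$, but $p_1,j_1$ are not both in $K_0$. These terms cancel in the same way on exchanging $p_1$ and $j_1$.
\item[(iii)] All other terms. If $p_1\in K_2$, then $D_{i_2}=K_1\cup K_2$, which forces $p_2,j_2\in K_0$. So $p_1\in K_0$, and likewise $p_2\in K_0$. It follows that $j_1\in K_2$ and $j_2\in K_1$.
\end{itemize}
In class (iii), bound the two factors $\sigma$ by $1/2$ each and the sum of $w_{i_2p_2}$ over $p_2$ by $1$. The forest $\mathcal F$ with the edges $(i_1,p_1)$ and $(i_2,j_2)$ is a tree in which $(i_1,j_1)$ closes a directed cycle through $i_2$. Summing over $\mathcal F$, $i_1$, and $i_2$, and using Lemma \ref{cycles} and Eq.\ (\ref{rho}), we obtain
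\[
\sum_{i_1\ne i_2}\E\xi_{i_1}\xi_{i_2}\le\frac14\,\E\sum_C|C|I_C=\frac N4.
\]
The diagonal terms add at most $N/4$.

\emph{Step 4: the cycle term.} By Lemma \ref{cycles}, $\E|Y|\le N\rho/2$. As the $v_i$ increase to $0$, every coefficient in $Y$ tends to $-1/2$, so $\E Y\to-N\rho/2$. With Step 3, this proves all claims except the variance bound.

Let $W$ be symmetric. Write $Y$ as a difference of two sums $\sum_Cc_CI_C$ with constants $c_C\in[0,1/2]$. By Lemma \ref{cycles}, pairs of disjoint cycles contribute at most zero to the variance of either sum. If two cycles closed in the same tree meet, the top of one lies on the other. The $I_C$ with a given top add up to at most $1$. Hence
\[
\sum_{C_1\cap C_2\ne\emptyset}I_{C_1}I_{C_2}\le2\sum_C|C|I_C,
\]
and each of the two sums has variance at most $N/2$. So does $Z$. The standard deviation of $\Gamma$ is therefore at most $3\sqrt{N/2}$.
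\end{proof}

\section{Network Effects}\label{effects}

We return to the method (\ref{iter}), under Assumptions \ref{net}--\ref{generic}. The problem and the network are fixed, and $Q\to\infty$. The stepsize is drawn once, uniformly from $[\a_Q,2\a_Q]$, where
\begin{equation}\label{regime}
\a_QQ\to\infty,\qquad\a_Q^2Q\to0.
\end{equation}
In this range the rounding scale $1/s=1/(\a Q)$ tends to zero but dominates the $O(\a)$ error caused by a constant stepsize. Constants in $O(\cdot)$ and $o(\cdot)$ do not depend on $\a$, $Q$, or the initial estimates.

Let $y(k)$ be the mean of the $x_i(k)$. Each step is an averaging step plus a perturbation of norm at most $\a L+\sqrt m/Q=O(\a)$. By Eq.\ (\ref{mix}),
\begin{equation}\label{close}
\|x_i(k)-y(k)\|=O(\a),\qquad\|y(k+1)-y(k)\|=O(\a)
\end{equation}
for all large $k$, and for all $k$ if the agents start in agreement.

Let $b^\ell(x)\in\re^N$ have all layers equal to $(-s\,\partial_\ell f_i(x))_i$. Eq.\ (\ref{omega}) says that $b^\ell(x^*)=\Delta(s\omega^\ell)$. Thus, for fixed $t\in\re^m$,
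\begin{equation}\label{taylor}
b^\ell(x^*+t/s)=\Delta(s\omega^\ell)+d^\ell+o(1),\qquad\bar d^\ell=-[\nabla^2F(x^*)t]_\ell,
\end{equation}
with $d^\ell$ independent of $s$. Put $\delta=0$ if $B=1$ and $\delta=1/n$ otherwise.

\begin{lemma}\label{weyl}
Let $b^\ell=\Delta(s\omega^\ell)+d^\ell+o(1)$ for any fixed $d^\ell\in\re^N$. Then, for each $v$,
\begin{align*}
\limsup_Q\Pr\{S(b^\ell)\ge v\}&\le\Pr\{\Theta_v\le\bar d^\ell+\delta\},\\
\limsup_Q\Pr\{S(b^\ell)<v\}&\le\Pr\{\Theta_v\ge\bar d^\ell-\delta\}.
\end{align*}
For an intersection of such events with distinct $\ell$, each with its own $v$, the bounds multiply.
\end{lemma}

\begin{proof}
The variable $s$ is uniform on an interval whose length tends to infinity. By Assumption \ref{generic} and Weyl's criterion, the vectors $s\omega^\ell$ converge in law, modulo $\Z^N$, to independent copies of a vector $\tilde u$. Its entries $\tilde u_i(k)$ with $i<n$ are independent and uniform, and each layer sums to zero.

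For $\ep>0$ and large $Q$, the event $S(b^\ell)\ge v$ places $s\omega^\ell$ in the set $\{u:S(\Delta u+d^\ell+\ep\one)\ge v\}$. By monotonicity, the closure of this set lies in the corresponding set with $2\ep$. The portmanteau theorem bounds the upper limit by $\Pr\{S(\Delta\tilde u+d^\ell+2\ep\one)\ge v\}$. The other event is handled in the same way, and so are intersections, using products of closed sets.

It remains to compare $\tilde u$ with a uniform $u$. If $B=1$, add to $\tilde u$ an independent uniform multiple of $\one$. The result is uniform modulo $\Z^N$, and $\Delta\tilde u$ is unchanged. If $B>1$, add independent uniform numbers in $[0,1)$ to the $B$ entries of agent $n$. The result $u$ is uniform modulo $\Z^N$, and
\[
\Delta u-\chi\le\Delta\tilde u\le\Delta u+W\chi,
\]
where $\chi$ is the indicator of those entries. Both $\chi$ and $W\chi$ have mean $1/n$. Apply Theorem \ref{threshold} and let $\ep\downarrow0$.
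\end{proof}

We first locate the point where the method stops in one dimension. The normalization is such that identical agents give $X\to1/2$ on every network.

\begin{theorem}\label{scalar}
Let Assumptions \ref{net}--\ref{generic} and Eq.\ (\ref{regime}) hold with $m=1$. Let all agents start at the grid point nearest to a fixed $x_0>x^*$. Then all limit points of all estimates lie within $O(\a)$ of each other. Put
\[
X=\mu\a Q\Big(\limsup_{k\to\infty}x_1(k)-x^*\Big).
\]
Every subsequential limit in law $X_\infty$ of $X$ can be coupled with $\Theta_0$ so that $|X_\infty+\Theta_0|\le\delta$. Moreover,
\[
\frac\rho2-\delta\le\liminf_Q\E X\le\limsup_Q\E|X|\le\frac\rho2+\frac1{\sqrt{2nB}}+\delta.
\]
In particular, on a static network $X$ converges in law to $-\Theta_0$, and $\E X\to\rho/2$.
\end{theorem}

\begin{proof}
Take any $p$ below the starting point, and write $b(p)=b^1(p)$. Its profile has spread $O(s)$, which is $O(\a)$ after division by $Q$. We apply Lemma \ref{wave}(b) to $z_i(k)=Qx_i(k)$.

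Suppose that $S(b(p))\ge0$. By Eq.\ (\ref{close}), all estimates are at least $p-O(\a)$ at any time when one of them exceeds $p$, and one step later. While all are at most $p$, convexity makes their inputs at least $b(p)$, so by Lemma \ref{wave}(b) they fall by at most a further $O(\a)$. Hence $x_i(k)\ge p-O(\a)$ for all $i$ and $k$.

Suppose that $S(b(p))<0$. While all estimates are at least $p$, their inputs are at most $b(p)$. By Lemma \ref{wave}(b), this cannot last forever. Once an estimate has fallen below $p$, the preceding argument with the inequalities reversed gives $x_i(k)\le p+O(\a)$ from then on.

This alternative holds uniformly in $p$. Take $p=x^*+t/(\mu s)$, so that $\bar d^1=-t$ in Eq.\ (\ref{taylor}). Since $\a s\to0$, the first case gives $X\ge t-o(1)$ and the second gives $X\le t+o(1)$. Choosing $t=\pm1$ and using Lemma \ref{wave}(a), we get $|X|\le1+o(1)$. The limit points thus lie below the starting point, and the alternative shows that they are within $O(\a)$ of each other.

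Lemma \ref{weyl}, applied at values approaching $t$, now gives
\[
\limsup_Q\Pr\{X\ge t\}\le\Pr\{-\Theta_0+\delta\ge t\},\qquad
\limsup_Q\Pr\{X\le t\}\le\Pr\{-\Theta_0-\delta\le t\}.
\]
So $X_\infty$ lies stochastically between $-\Theta_0-\delta$ and $-\Theta_0+\delta$, and the quantile coupling has the stated property. The moment bounds follow from Theorem \ref{threshold} and the boundedness of $X$.
\end{proof}

On a static network, the limit law is thus the same for all typical objectives. For $A=\one\one'/n$, counting connected maps gives $\rho=\frac1n\sum_{l=1}^n\frac{n!}{(n-l)!\,n^l}\sim\sqrt{\pi/(2n)}$, the order predicted by independent errors. For square tori with all five weights equal to $1/5$, the looping rate $5/16$ of the square lattice \cite{kw} gives $\rho\to\frac15+\frac45\cdot\frac5{16}=\frac9{20}$. The next result contrasts static and switching weights.

\begin{corollary}\label{switch}
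Consider the setting of Theorem \ref{scalar}.
\begin{itemize}
\item[(a)] If $B=1$ and the links between distinct agents form an undirected tree, then $\lim_Q\E X\ge1/4$ for every choice of weights.
\item[(b)] Let $A$ be any irreducible doubly stochastic matrix, let $B=n$, and let $A(k)=(1-\tau_k)I+\tau_kA$. Then $\limsup_Q\E|X|\le2.3/n$ for almost every $(\tau,g)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), cycles have length at most $2$, so $\rho\ge1/2$ by Eq.\ (\ref{rho}). In (b), use Lemma \ref{ae}, the bound $\rho\le1/n$, and $1/2+1/\sqrt2+1<2.3$.
\end{proof}

Rounding down subtracts $\one/2$ from every input, since $\lfloor t\rfloor=\rd(t-1/2)$. Theorem \ref{scalar} then holds, with the same proof, for $X+1/2$ in place of $X$. The network does not cancel this shift.

In higher dimension the coordinates interact, and the signs of their speeds no longer determine the outcome. We use Theorem \ref{threshold} at all speeds, through the following description of the motion over blocks of steps.

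\begin{lemma}\label{block}
For each $\gamma>0$ there is an integer $T$ such that, for all large $Q$, every trajectory satisfies
\[
S(b^\ell(y(k))-\gamma\one)-\gamma\le\frac QT\big(y_\ell(k+T)-y_\ell(k)\big)\le S(b^\ell(y(k))+\gamma\one)+\gamma
\]
for all $\ell$ and all large $k$.
\end{lemma}

\begin{proof}
Let $b=b^\ell(y(k))$ and $h=\Delta^\dagger b$, and let $z(l)\in\Z^n$ collect the $\ell$th coordinates of the $Qx_i(l)$. At all times $l$ after Eq.\ (\ref{close}) takes effect, the actual input differs from a layer of $b$ by $O(\a s)(1+|l-k|)$, where $\a s\to0$.

Since $h(l+1)=A(l)h(l)+b(l+1)-\bar b\one$, the difference $z(l)-h(l)$ obeys the averaging recursion with a forcing term of spread $O(1+|l-k|)$. By Eq.\ (\ref{mix}), $z(k)-h(k)$ has spread $O(1)$ for large $k$. By Lemma \ref{wave}(a), both vectors $z(k)-\psi^{b\pm\gamma\one}(k)$ then have spread at most a constant $c_1$.

Let $T\ge c_1/\gamma$ be a positive multiple of $B$. For large $Q$, the next $T$ inputs lie between $b-\gamma\one$ and $b+\gamma\one$. By Lemma \ref{wave}(b), each entry of $z(k+T)-z(k)$ lies between $TS(b-\gamma\one)-c_1$ and $TS(b+\gamma\one)+c_1$. Average over the agents and divide by $T$.
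\end{proof}

Define the worst limiting error over all initial estimates, and a tail function, by
\[
\mathcal E=\sup_{x(0)}\limsup_{k\to\infty}\max_i\|x_i(k)-x^*\|,\qquad
\Pi(r)=\sup_v\Pr\{|\Theta_v-v|+\delta\ge r\}.
\]

\begin{theorem}\label{vector}
Let Assumptions \ref{net}--\ref{generic} and Eq.\ (\ref{regime}) hold. Fix $0<r\le1$ and $0<\ep\le1/4$, and put $J=\lceil\ep^2r^2m\rceil$ and $K=33\sqrt m\,\beta/(\mu\ep)$. Then
\[
\limsup_Q\Pr\Big\{\mathcal E>(1+7\ep)\frac{\sqrt m\,r}{\mu\a Q}\Big\}\le2K^mp_r^{\,J},\qquad
p_r=\frac1r\Big(\frac\rho2+\frac1{\sqrt{2nB}}+\delta\Big).
\]
If the network is static and symmetric and $r>\rho/2$, the bound also holds with $p_r=9/\big(2n(r-\rho/2)^2\big)$.
\end{theorem}

\begin{proof}
Put $r_j=2^jr$. Theorem \ref{threshold}, with Markov's or Chebyshev's inequality, gives $\Pi(r_j)\le2^{-j}p_r$ in both cases. Apply Lemma \ref{block} with $\gamma=\ep r$, and write $y=y(k)$ and
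\begin{equation}\label{slow}
y(k+T)=y-\a T\big(\nabla F(y)-\zeta/s\big).
\end{equation}
By Lemma \ref{wave}(a), $|\zeta_\ell|\le1/2+2\gamma\le1$ for every $\ell$. We improve this bound on the shells
\[
R_j\le\|t\|<2R_j,\qquad t=s(y-x^*),\qquad R_j=(1+6\ep)\sqrt m\,r_j/\mu.
\]

For each of the finitely many $j$ with $r_j<1$, cover the shell by balls of radius $\ep r_j/\beta$. At most $(1+4R_j\beta/(\ep r_j))^m\le(K/3)^m$ balls are needed. For a center $t_0$, let $p=x^*+t_0/s$, and take $d^\ell$ from Eq.\ (\ref{taylor}). Call coordinate $\ell$ \emph{bad} at $t_0$ if
\[
S(b^\ell(p)+2\ep r_j\one)\ge\bar d^\ell+(1+2\ep)r_j\quad\hbox{or}\quad
S(b^\ell(p)-2\ep r_j\one)<\bar d^\ell-(1+2\ep)r_j.
\]
By Lemma \ref{weyl}, the probability that a given center has $J$ bad coordinates has upper limit at most $\binom mJ2^J\Pi(r_j)^J\le3^m\Pi(r_j)^J$. The sum over all centers and shells is at most $2K^mp_r^J$. Assume from now on that every center has fewer than $J$ bad coordinates.

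If $t$ lies in the ball around $t_0$, then $\|b^\ell(y)-b^\ell(p)\|_\infty\le\ep r_j$. Lemma \ref{block} and monotonicity give $|\zeta_\ell|\le(1+4\ep)r_j+o(1)$ for each coordinate that is not bad. The bad coordinates contribute at most $\sqrt{J-1}\le\ep r\sqrt m$ to $\|\zeta\|$. Hence $\|\zeta\|\le(1+5\ep+o(1))\sqrt m\,r_j$ on the shell. This also holds when $r_j\ge1$, since $\|\zeta\|\le\sqrt m$. There is thus a constant $\mu_1<\mu$ such that, for large $Q$,
\[
\|\zeta/s\|\le\min\{\mu_1\|y-x^*\|,\ \sqrt m/s\}\qquad\hbox{whenever }\|y-x^*\|\ge R_0/s.
\]

Choose $\mu_2\in(\mu_1,\mu)$ and $D>0$ so that $\nabla^2F\succeq\mu_2I$ within distance $D$ of $x^*$, and put $a=\min\{D,\|y-x^*\|\}$. By convexity, $\nabla F(y)'(y-x^*)\ge\mu_2a\|y-x^*\|$. Also $\|\nabla F(y)\|=O(a)$, and $\|\zeta/s\|\le\mu_1a$ for large $Q$. Eq.\ (\ref{slow}) gives
\[
\|y(k+T)-x^*\|^2\le\|y-x^*\|^2-\big(2\a T(\mu_2-\mu_1)-O(\a^2)\big)a^2
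\]
whenever $\|y-x^*\|\ge R_0/s$. So the squared distance drops by at least a fixed positive amount in each block that starts outside the ball of radius $R_0/s$. During any block, $y$ moves by $O(\a)$. With Eq.\ (\ref{close}), this yields $\mathcal E\le R_0/s+O(\a)=(R_0+o(1))/s$.
\end{proof}

For fixed $m$ and $\beta/\mu$, Theorem \ref{vector} bounds the error, in probability, by a constant times
\[
\frac1{\mu\a Q}\Big(\rho+\frac1{\sqrt{nB}}+\frac1n\Big).
\]
The gain of order $n$ in Corollary \ref{switch}(b) therefore holds in every fixed dimension. On large static symmetric networks, the error is at most $(\rho/2+o(1))\sqrt m/(\mu\a Q)$ with high probability. Since $J\ge\ep^2r^2m$, the number of agents needed at a fixed tolerance is polynomial in $m\beta/\mu$. The constant $\rho/2$ is sharp: for separable objectives with $\nabla^2F(x^*)=\mu I$, Theorem \ref{scalar} and the variance bound apply to each coordinate.

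Assumption \ref{generic} and the random stepsize enter only through Lemma \ref{weyl}. Both can be dropped if the agents may shift their grids. Draw independent uniform $u^\ell\in[0,1)^N$ once, and let agent $i$ store coordinate $\ell$ at time $k$ on $(\Z-u_i^\ell(k))/Q$. This adds $\Delta u^\ell$ to the input, so Theorem \ref{threshold} replaces Lemma \ref{weyl}. Theorems \ref{scalar} and \ref{vector} then hold with $\delta=0$, even for identical agents.

\section{Conclusions}\label{conclusions}

We determined how far deterministic rounding errors cancel in the quantized subgradient method. On typical smooth problems, the fraction of the worst-case error that remains is governed by the looping rate of the network. Short cycles keep this fraction bounded away from zero however many agents there are. Periodic changes in the weights lengthen the cycles and can reduce it to $O(1/n)$.

Theorem \ref{threshold} holds for every finite network. Theorems \ref{scalar} and \ref{vector} take $Q\to\infty$ with the network fixed, and we have not bounded how large $Q$ must be. Such a bound, and extensions to nonsmooth objectives and aperiodic topologies, remain open.

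\end{document}
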